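# Adaptive Compatible Performance Control of Spacecraft Attitude: A Counterexample, and a Short Stability Proof for a Corrected Controller under Torque and Rate Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the stability theorem of Lei, Meng, Zhu, Wang and Wang (arXiv:2305.19627) for attitude tracking under a rate limit, a torque limit, a performance envelope and time-varying inertia. That theorem cannot be proved at full strength, because it is false as stated. Under the published gain conditions, every solution of the published closed loop ends in finite time. The published assumptions also admit a plant on which no controller respects the rate limit.

We recover every conclusion of the theorem for a corrected controller under two additional hypotheses: the torque limit exceeds the lumped uncontrolled torque, and the initial and reference rates leave a margin below the rate limit. The correction keeps the torque law, the velocity generator and the adaptive laws. It changes the generator input and the envelope modification, and it stops the auxiliary filters at zero. For every initial attitude, and for gains satisfying explicit inequalities that can always be met, all constraints hold and the errors converge to a residual set of size $O(1/K_2)$, where $K_2$ is the rate feedback gain. The proof uses scalar invariance arguments and one Lyapunov function.

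## I. INTRODUCTION

A spacecraft must often reach a commanded attitude accurately while its sensors limit its angular velocity and its actuators limit its torque. These requirements can conflict, since an error envelope may shrink faster than the spacecraft is allowed to turn. Lei et al. [1] proposed Compatible Performance Control (CPC), which widens the envelope during such a conflict. Their Theorem 1 asserts ultimate boundedness, convergence to a small residual set, and satisfaction of all three constraints. Its proof adds seven Lyapunov functions and then distinguishes cases according to the adaptive gain. We know of no other proof.

For motion constraints, saturated quaternion feedback is treated by Wie and Lu [2] and by Bošković, Li and Mehra [3]. Anti-windup filters that divide by the squared norm of their own state appear in Chen, Ge and Ren [4], where they are switched off near the origin. The filters of [1] have no such switch.

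For performance constraints, the standard framework is prescribed performance control [5]. Under saturation, one either imposes a feasibility condition [6]–[8] or lets the envelope widen [9], [10]. The work closest to our positive result is that of Das and Jagtap [7]. For Euler–Lagrange systems, they combine a bounded velocity command with componentwise invariance of the velocity error under a torque condition. We use the same two-layer idea. Their theorem concerns a different feedback and does not treat quaternion kinematics.

As for time-varying parameters, [1] combines projection [11] with the time-varying adaptive gain of [12]. We need only the fact that projection keeps the estimate bounded.

The contributions are as follows.

1. We disprove Theorem 1 of [1] as stated. For the unmodified controller, we also prove briefly that an initially satisfied envelope constraint persists for the finite lifetime of a solution (Proposition 1).
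2. We prove all conclusions of that theorem for a corrected controller, under added torque and rate margins and explicit gain conditions (Theorem 1). This is a corrected theorem, not the original one.

The proof is short because the feedback term $-K_2J_0z$ of [1] is diagonal in the coordinates $J_0z$. Monotonicity of saturation then confines each coordinate separately, so the adaptive and anti-windup states need not enter a Lyapunov function. The attitude is handled by a function with a cross term, an idea familiar from Wen and Kreutz-Delgado [13].

*Notations.* $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms and their induced matrix norms. The cross-product matrix of $x$ is $x^\times$, and $i\in\{1,2,3\}$ indexes components. The initial time is $0$. We write $z,\gamma$ for the variables $z_2,\gamma_\varepsilon$ of [1]. A *solution* is a locally absolutely continuous trajectory along which the equations are defined and hold almost everywhere (a.e.).

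## II. PRELIMINARIES

**Lemma 1.** *Let $x$ be a locally absolutely continuous real function with $x(0)\le\beta$. If $\dot x\le0$ a.e. on $\{t:x(t)>\beta\}$, then $x\le\beta$.*

*Proof.* If $x(t)>\beta$, integrate $\dot x$ from the last earlier time at which $x=\beta$. This gives $x(t)\le\beta$, a contradiction. ∎

**Definition 1.** For radii $0<R_0<R$, let $f(x)=(\|x\|^2-R_0^2)/(R^2-R_0^2)$ and

$$
\operatorname{Proj}(x,Y)=
\begin{cases}
Y-f(x)\dfrac{xx^{\mathrm T}}{\|x\|^2}Y, & f(x)>0\text{ and }x^{\mathrm T}Y>0,\\
Y, & \text{otherwise}.
\end{cases}
$$

This map is locally Lipschitz. If $\|x\|\ge R$, then $f(x)\ge1$, and hence $x^{\mathrm T}\operatorname{Proj}(x,Y)\le0$.

## III. PROBLEM FORMULATION

### A. System Modeling

Let $q_e=(q_{ev},q_{e0})$ be the unit error quaternion and $C_e$ its rotation matrix. Let $\omega_s$ be the body rate, $\omega_d$ the reference rate, and $\omega_e=\omega_s-C_e\omega_d$. The functions $\omega_d,\dot\omega_d$ are continuous and bounded. With $\Gamma_e=\frac12(q_{e0}I+q_{ev}^\times)$ and $a=\omega_e^\times C_e\omega_d-C_e\dot\omega_d$, the model is

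$$
\dot q_{ev}=\Gamma_e\omega_e,\qquad
\dot q_{e0}=-\tfrac12q_{ev}^{\mathrm T}\omega_e,\qquad
J\dot\omega_e=Ja-\omega_s^\times J\omega_s+\tau+d_e. \tag{1}
$$

Since $4\Gamma_e^{\mathrm T}\Gamma_e=I-q_{ev}q_{ev}^{\mathrm T}$, we have $\|\Gamma_e\|\le\frac12$.

As in [1], write $J=J_0+\Delta J$ and put the dynamics in the form

$$
J_0\dot\omega_e=W\Theta+\Omega_e+\tau, \tag{2}
$$

where

$$
\Omega_e=J_0a-\omega_s^\times J_0\omega_s,\qquad
W\Theta=\Delta Ja-\omega_s^\times\Delta J\omega_s+d.
$$

The vector $\Theta\in\mathbb R^9$ lists the six independent entries of $\Delta J$ and the lumped disturbance $d=d_e-\Delta J\dot\omega_e$. The further term $-\Delta\dot J\omega_e$ included in [1] may be absorbed into $d_e$. The regressor $W$ is known.

We take (2), with the kinematics in (1), as the plant. We allow $\Theta$ to be a continuous function of $(t,q_e,\omega_e,\tau)$ that is locally Lipschitz in its last three arguments. This covers both an exogenous $\Theta(t)$ and the function obtained by solving (1) for $\dot\omega_e$.

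Let $\mathcal O$ be the set of these arguments with $\|\omega_s\|_\infty\le\Omega_{\max}$ and $\|\tau\|_\infty\le U_{\max}$. Fix a constant $\bar W$ with $\|W\|\le\bar W$ on $\mathcal O$.

**Assumption 1** (Nominal Inertia). $J_0$ is known, symmetric and positive definite. Its least eigenvalue is $\lambda_{\min}$.

**Assumption 2** (Bounded Uncertainty). $\|\Theta\|\le\Theta_{\max}$ on $\mathcal O$.

These two come from [1]. We state the second on $\mathcal O$ so that its constant does not depend on the gains. In [1], it is also assumed that $J,\Delta J$ are positive definite and $\dot\Theta$ is bounded. Our counterexample satisfies those conditions, and our positive result for (2) does not use them.

The next two assumptions are additional.

**Assumption 3** (Torque Margin). There is $H<U_{\max}$ with $\|W\Theta+\Omega_e\|_\infty\le H$ on $\mathcal O$.

**Assumption 4** (Rate Margin). The design bound $B_\omega$ satisfies

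$$
\|\omega_e(0)\|_\infty<B_\omega\le\Omega_{\max}-\sup_t\|\omega_d(t)\|.
$$

**Remark 1.** Assumption 3 can be checked from physical data. Put $F=Ja-\omega_s^\times J\omega_s+d_e$. Then (1) gives $W\Theta+\Omega_e=F-\Delta JJ^{-1}(F+\tau)$. If $\|F\|_\infty\le\bar F$ and $\|\Delta JJ^{-1}\|_\infty\le\eta$ on $\mathcal O$, it suffices that $\bar F+\eta(\bar F+U_{\max})<U_{\max}$.

### B. Constraint Description

Let $\operatorname{sat}$ clip each component to $[-U_{\max},U_{\max}]$. The rate, input and envelope constraints are

$$
\|\omega_s\|_\infty\le\Omega_{\max},\qquad
\tau=\operatorname{sat}(u_c),\qquad
|q_{evi}|<\rho_i. \tag{3}
$$

The envelope $\rho_i=\rho_{ni}+\Delta\rho_i>0$ is the sum of a nominal part and a modification. The nominal part and the intended cap on the modification are

$$
\rho_{ni}=(\rho_{0i}-\rho_{\infty i})e^{-\alpha_it}+\rho_{\infty i},\qquad
\rho^i_{\max}=\max\{\sigma_s,\ |q_{evi}|+\sigma_\rho-\rho_{ni}\}. \tag{4}
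$$

All constants here are positive, and $\rho_{0i}\ge\rho_{\infty i}$.

### C. Control Objective

We seek a bounded closed-loop solution on $[0,\infty)$ that satisfies (3) at all times and whose errors $(q_{ev},\omega_e)$ approach a small neighborhood of zero.

## IV. THE PUBLISHED COMPATIBLE PERFORMANCE CONTROL (CPC) SCHEME

### A. Statement of the Scheme

All gains below are positive. Put $c=C_dC_f$, $z=\omega_e-\omega_v$ and $\varepsilon_i=q_{evi}/\rho_i$. The velocity generator is

$$
\dot\omega_v=-c\,\omega_v+C_fK_fv,\qquad K_f=\operatorname{diag}(\mathcal K(\omega_{vi})), \tag{5}
$$

where $\mathcal K$ is continuous and positive on $(-B_\omega,B_\omega)$ and tends to zero at the endpoints. Its input is

$$
v=-\frac1{C_f}K_f^{-1}\Big[P_\varepsilon-\frac{\ell\,\omega_v}{\|\omega_v\|^2}-K_\xi\xi\Big], \tag{6}
$$

where

$$
P_\varepsilon=\Gamma_e^{\mathrm T}\operatorname{diag}\Big(K_q+\frac{k_B}{\rho_i^2-q_{evi}^2}\Big)q_{ev},\qquad
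\ell=k_B\sum_i\frac{\varepsilon_i^2}{1-\varepsilon_i^2}\frac{\dot\rho_i}{\rho_i}.
$$

The torque command is

$$
u_c=-W\hat\Theta+J_0\dot\omega_v-\Omega_e+K_\delta\delta-K_2J_0z+K_\gamma\gamma. \tag{7}
$$

With $\Delta u=\tau-u_c$, the auxiliary filters are

$$
\begin{aligned}
\dot\xi&=-\Big[p_1+\frac{p_\xi(\|\Delta\varsigma\|^2+\|w\|^2)+p_c}{\|\xi\|^2}\Big]\xi+p_2(\Delta\varsigma+w),\\
\dot\delta&=-\Big[n_1+\frac{n_\delta\|\Delta u\|^2}{\|\delta\|^2}\Big]\delta+n_2\Delta u,\\
\dot\gamma&=-\Big[g_1+\frac{g_\gamma\|P_\varepsilon\|^2\|z\|^2+g_c}{\|\gamma\|^2}\Big]\gamma+g_2\|P_\varepsilon\|z.
\end{aligned} \tag{8}
$$

The signals $\Delta\varsigma,w$ come from a differential equation for $\Delta\rho$ [1, (24)]. No proof below depends on their form.

The adaptive laws are

$$
\begin{aligned}
\dot{\hat\Theta}&=\operatorname{Proj}(\hat\Theta,\ \zeta W^{\mathrm T}z),\\
\dot\zeta&=\lambda_\zeta\operatorname{Proj}(\zeta,\ 2\zeta-2K_\zeta\chi\zeta^2),\\
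\dot\chi&=\lambda_\chi\Big(\frac{\|W\|^2}{1+\|W\|^2}-\chi\Big).
\end{aligned} \tag{9}
$$

The two projections have outer radii $\hat\Theta_{\max}$ and $\zeta_{\max}$. Initially $\|\hat\Theta\|\le\hat\Theta_{\max}$, $0<\zeta\le\zeta_{\max}$ and $0\le\chi\le1$.

The gain conditions of [1] imply

$$
p_1\ge p_2,\quad p_\xi\ge\frac{p_2}2,\quad n_1,n_\delta\ge\frac{n_2}2,\quad g_1\ge\frac{g_2}2,\quad G_P:=g_\gamma-\frac{g_2}2>0. \tag{10}
$$

We assume (10) throughout.

### B. Analysis on the Adaptive and Auxiliary States

Apply Lemma 1 to $\|\hat\Theta\|^2$, $\zeta^2$ and $\pm\chi$, using Definition 1 for the first two. This gives

$$
\|\hat\Theta\|\le\hat\Theta_{\max},\qquad |\zeta|\le\zeta_{\max},\qquad 0\le\chi\le1. \tag{11}
$$

Next, multiply each equation in (8) by its own state, as is also done in [1]. The inequality $x^{\mathrm T}y\le\frac12(\|x\|^2+\|y\|^2)$ and (10) give

$$
\xi^{\mathrm T}\dot\xi\le-p_c,\qquad
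\delta^{\mathrm T}\dot\delta\le0,\qquad
\gamma^{\mathrm T}\dot\gamma\le-G_P\|P_\varepsilon\|^2\|z\|^2-g_c. \tag{12}
$$

### C. Motivation of a Correction

**Proposition 1.**

*(a) Under (10), every solution of the published closed loop on an interval $[0,T)$ has $T\le\|\gamma(0)\|^2/(2g_c)$.*

*(b) If such a solution has $|\varepsilon_i(0)|<1$ for all $i$, then $\sup_{t<T}|\varepsilon_i(t)|<1$ and $\omega_v$ is bounded. If $\Theta$ is bounded along the solution, so is $\omega_e$.*

*(c) For every $D>U_{\max}$, there is a plant satisfying all assumptions of [1], with $\omega_d=0$ and $\|W\Theta+\Omega_e\|_\infty=D$, on which every torque with $\|\tau\|_\infty\le U_{\max}$ gives $\omega_{s1}(t)\to\infty$.*

The proof is in Appendix B.

Each of (a) and (c) refutes Theorem 1 of [1]. Part (a) holds however strong the actuators are, so the controller must change. Part (c) holds for every controller, including regularized and discontinuous ones, so a hypothesis must be added. It also shows that the threshold $U_{\max}$ in Assumption 3 cannot be raised. It is the attitude version of a standard scalar obstruction, recalled for example in [10, Sec. I].

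**Remark 2.** There are two further singularities.

First, [1] starts the generator at $\omega_v=0$, where (6) is undefined. Where $P_\varepsilon$ and $\xi$ are bounded, (5) and (6) give $\omega_v^{\mathrm T}\dot\omega_v=\ell+O(\|\omega_v\|)$ for small $\omega_v\ne0$. Thus $\omega_v$ cannot leave zero while $\ell$ stays below a negative constant, whatever value is assigned to the quotient at zero. Yet $\ell<0$ whenever all envelopes shrink and $q_{ev}\ne0$.

Second, the equation for $\Delta\rho_i$ in [1] divides by a multiple of $\Delta\rho_i$, although $\Delta\rho_i$ is meant to return to zero.

## V. CORRECTED ADAPTIVE COMPATIBLE PERFORMANCE CONTROLLER DESIGN

We retain (5), (7) and (9), and make three changes.

**1. Generator input.** Initialize $\omega_v(0)=\omega_e(0)$ and set

$$
t_1=\frac1c\ln\max\Big\{1,\ \frac{2\|\omega_e(0)\|}{c}\Big\}.
$$

Let $s=0$ for $t<t_1$. For $t\ge t_1$, let $s=1$ if $q_{e0}(t_1)\ge0$, and $s=-1$ otherwise. For constants $k,\nu>0$, replace (6) by

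$$
v=-C_dK_f^{-1}\phi,\qquad
\phi=s\operatorname{diag}(\kappa_i)\,q_{ev},\qquad
\kappa_i=k+\frac{k_B}{\max\{\rho_i^2-q_{evi}^2,\ \nu\}}. \tag{13}
$$

Then $k\le\kappa_i\le L:=k+k_B/\nu$, and (5) becomes

$$
\dot\omega_v=-c(\omega_v+\phi). \tag{14}
$$

The spacecraft therefore brakes first, if necessary, and then turns toward the nearer of the two quaternions representing the target. Storing a sign is the usual way [14] around the obstruction to continuous global attitude stabilization [15]. Barrier denominators bounded away from zero are also used in [8].

**2. Auxiliary filters.** Omit $\xi$. Keep the equations for $\delta$ and $\gamma$ in (8), with $c\phi$ in place of $P_\varepsilon$, but hold each filter at zero once it reaches zero. Zero initial values are allowed. By (12), $\|\delta\|$ and $\|\gamma\|$ are nonincreasing.

**3. Envelope modification.** Define the constants

$$
M=\bar W(\Theta_{\max}+\hat\Theta_{\max})+K_\delta\|\delta(0)\|+K_\gamma\|\gamma(0)\|,\qquad
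r=\frac{\sqrt3\,M}{\lambda_{\min}K_2}. \tag{15}
$$

Replace the differential equation for $\Delta\rho_i$ by

$$
\Delta\rho_i=\min\big\{\rho^i_{\max},\ \max\{0,\ \bar\rho-\rho_{ni}\}\big\},\qquad
\bar\rho(t)=2e^{-k(t-t_1)/48}+\frac{8r}k. \tag{16}
$$

The curve $\bar\rho$ is known at time zero. Comparing it with $\rho_{ni}$ takes the place of the contradiction detector of [1].

## VI. STABILITY ANALYSIS

### A. Main Theorem

**Theorem 1.** *Consider the plant (2) under Assumptions 1–4, with the corrected controller of Section V. Put $b=\max\{L,\|\omega_e(0)\|_\infty\}$ and $\rho_*=\min\{1,\rho_{\infty1},\rho_{\infty2},\rho_{\infty3}\}$. Suppose that the gains satisfy (10) and*

$$
\frac{2L^2}{k}\le c\le\frac{U_{\max}-H}{2b\|J_0\|_\infty},\qquad
r<\min\Big\{B_\omega-b,\ \frac{k\rho_*}8\Big\}. \tag{17}
$$

*Then, for every initial attitude:*

1. *The closed loop has a unique solution on $[0,\infty)$. All its states, and the commands $v$ and $u_c$, are bounded.*
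2. *All three constraints in (3) hold for every $t\ge0$.*
3. *We have $\|q_{ev}(t)\|<\bar\rho(t)$ for every $t\ge0$, and*
$$
\limsup_{t\to\infty}\|q_{ev}\|\le\frac{8r}k,\qquad
\limsup_{t\to\infty}\|\omega_e\|\le\Big(1+\frac{8c}k\Big)r.
$$
4. *We have $0\le\Delta\rho_i\le\rho^i_{\max}$, and $\Delta\rho_i=0$ for all $t\ge t_1+\frac{48}k\ln\frac2{\rho_*-8r/k}$.*

The proof is in Appendix A.

### B. Parameter Selecting Suggestion

Under Assumptions 1–4, condition (17) can always be met by choosing the gains in the following order.

1. Take $0<c\le(U_{\max}-H)/(2B_\omega\|J_0\|_\infty)$.
2. Take $0<k<\min\{c/8,\ B_\omega/2\}$ and $k_B=k\nu$. Then $L=2k$, $b<B_\omega$, and the first part of (17) holds.
3. Take $K_2$ large enough for the second part.

Since $M$ does not depend on $K_2$, both ultimate bounds are proportional to $1/K_2$. The residual set can therefore be made arbitrarily small at fixed torque and rate limits. The command $u_c$ is allowed to saturate.

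## VII. NUMERICAL EXAMPLE AND ANALYSIS

The following is a hand check of the hypotheses, not a simulation. From [1], take $J_0=2I$, $U_{\max}=0.05$, $\Omega_{\max}=0.0873$ and $\rho_{\infty i}=0.005$, in SI units. Consider a reorientation from rest, with $\omega_d=0$ and $B_\omega=\Omega_{\max}$. Let $\Delta J=j(t)I$ with $0<j\le0.5$, and let $\|d_e\|_\infty\le0.02$.

Then $W\Theta+\Omega_e=(2d_e-j\tau)/(2+j)$, so we may take $H=0.026$, $\Theta_{\max}=0.87$ and $\bar W=1.01$. With $k=0.02$, $L=0.03$ and $c=0.1$, the first part of (17) reads $0.09\le0.1\le0.2$. With $\hat\Theta_{\max}=1$ and $\delta(0)=\gamma(0)=0$, the second part holds for $K_2\ge1.4\times10^5$.

This gain is large because the estimate treats the whole adaptation error as a worst-case disturbance. The decay rate $k/48$ is also not optimized.

We make no claim about the simulations in [1]. The third component of the disturbance printed there equals $0.056$ at $t=25\pi$, which exceeds the torque limit.

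## VIII. CONCLUSION

The stability theorem of [1] is false as stated: its controller has no global solution, and its assumptions admit infeasible plants. With torque and rate margins, three changes to the controller, and gains satisfying (10) and (17), all of its conclusions hold from every initial attitude. The proof needs no bound on the rate of parameter variation and no case analysis of the adaptive gain. It does not quantify any benefit that adaptation may bring.

## IX. APPENDIX

### A. Proof of Main Stability Theorem 1

There are at most three switching instants: $t_1$, and the times at which $\delta$ and $\gamma$ reach zero. Between them, the vector field is continuous in time and locally Lipschitz in the state. Hence there is a unique maximal solution, defined on some interval $[0,T)$.

**Step 1. The generator is bounded.** Since $|\phi_i|\le L\le b$, Lemma 1 applied to $\pm\omega_{vi}$ in (14) gives

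$$
\|\omega_v\|_\infty\le b<B_\omega,\qquad \|\dot\omega_v\|_\infty\le2cb. \tag{18}
$$

In particular, $K_f^{-1}$ and $v$ are defined and bounded.

**Step 2. The rate limit holds.** Put

$$
x=J_0z,\qquad
h=W\Theta+\Omega_e-J_0\dot\omega_v,\qquad
m=W(\Theta-\hat\Theta)+K_\delta\delta+K_\gamma\gamma.
$$

By (2) and (7),

$$
\dot x_i=h_i+\operatorname{sat}(-h_i+m_i-K_2x_i),\qquad x_i(0)=0.
$$

Assumption 4 gives $\|\omega_s(0)\|_\infty<\Omega_{\max}$. Consider any initial interval on which $\|\omega_s\|_\infty\le\Omega_{\max}$. There, $|m_i|\le M$ by (11) and (15). By Assumption 3, (17) and (18),

$$
|h_i|\le H+2cb\|J_0\|_\infty\le U_{\max}.
$$

If $x_i>M/K_2$, monotonicity of saturation gives

$$
\dot x_i\le h_i+\operatorname{sat}(-h_i)=0.
$$

Likewise, $\dot x_i\ge0$ if $x_i<-M/K_2$. Lemma 1 yields $\|x\|_\infty\le M/K_2$, and therefore

$$
\|z\|\le r,\qquad
\|\omega_s\|_\infty\le b+r+\sup_t\|\omega_d\|<\Omega_{\max}. \tag{19}
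$$

The last inequality is strict, so there is no first time at which the rate limit is reached. Hence (19) holds on all of $[0,T)$.

**Step 3. The solution is global.** By (11), (18), (19) and the monotonicity of $\|\delta\|$ and $\|\gamma\|$, all states and $u_c$ are bounded.

Suppose $T<\infty$. Every state other than $\delta,\gamma$ has a bounded derivative, and so has a limit at $T$. Either $\|\delta\|$ decreases to zero, or it stays away from zero and $\dot\delta$ is bounded. In both cases $\delta$ has a limit, and the same holds for $\gamma$. The solution then continues from its limit, with any filter that has reached zero held there. This contradicts maximality and proves statement 1.

**Step 4. The attitude converges.** For $t\ge t_1$, put $q=sq_{ev}$, $q_0=sq_{e0}$, $y=\omega_v/c$, and

$$
E=2(1-q_0)+q^{\mathrm T}y+\|y\|^2.
$$

Since $2(1-q_0)\ge1-q_0^2=\|q\|^2$, completing the square gives

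$$
E\ge\tfrac34\max\{\|q\|^2,\|y\|^2\}. \tag{20}
$$

Also $q^{\mathrm T}y+\|y\|^2\ge-\frac14$. Thus $E\le3$ implies $1+q_0\ge\frac38$, and so $2(1-q_0)=2\|q\|^2/(1+q_0)\le\frac{16}3\|q\|^2$. Consequently,

$$
E\le3\quad\Longrightarrow\quad E\le6(\|q\|^2+\|y\|^2). \tag{21}
$$

Differentiating with $\omega_e=cy+z$ and $\dot y=-cy-\phi$, we obtain

$$
\dot E=q^{\mathrm T}z+\dot q^{\mathrm T}y-q^{\mathrm T}\phi-2c\|y\|^2-2y^{\mathrm T}\phi.
$$

By $\|\Gamma_e\|\le\frac12$, (19) and (13),

$$
\|\dot q\|\le\tfrac12(c\|y\|+r),\qquad
q^{\mathrm T}\phi\ge k\|q\|^2,\qquad
2|y^{\mathrm T}\phi|\le c\|y\|^2+\frac{L^2}{c}\|q\|^2.
$$

Condition (17) gives $L^2/c\le k/2$ and $c\ge2k$. Hence, by Young's inequality,

$$
\begin{aligned}
\dot E&\le-\frac k2\|q\|^2-\frac c2\|y\|^2+r\|q\|+\frac r2\|y\|\\
&\le-\frac k4(\|q\|^2+\|y\|^2)+\frac{2r^2}k.
\end{aligned}
$$

Combining this with (21),

$$
\dot E\le-\frac k{24}E+\frac{2r^2}k\qquad\text{whenever }E\le3. \tag{22}
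$$

On $[0,t_1]$ we have $\omega_v=e^{-ct}\omega_e(0)$, so $\|y(t_1)\|\le\frac12$. Together with $q_0(t_1)\ge0$, this gives $E(t_1)\le\frac{11}4$. Since $r<k/8$, the right side of (22) is negative at $E=3$. The continuously differentiable function $E$ therefore never reaches $3$. Integrating (22) yields

$$
E(t)<3e^{-k(t-t_1)/24}+\frac{48r^2}{k^2}.
$$

By (20), both $\|q\|$ and $\|y\|$ are less than $\bar\rho$ for $t\ge t_1$, and hence $\|\omega_e\|\le c\bar\rho+r$. For $t<t_1$, we have $\|q_{ev}\|\le1<\bar\rho$. This proves statement 3.

**Step 5. The envelope holds and recovers.** By (16),

$$
\rho_i=\min\big\{\rho_{ni}+\rho^i_{\max},\ \max\{\rho_{ni},\bar\rho\}\big\}.
$$

The first entry exceeds $|q_{evi}|$ by (4), and the second does so by Step 4. The rate limit is (19), and the input constraint holds by construction. This proves statement 2.

The bounds on $\Delta\rho_i$ follow from (16). From the time given in statement 4 onward, $\bar\rho\le\rho_*\le\rho_{ni}$, so $\Delta\rho_i=0$. ∎

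### B. Proof of Proposition 1

(a) Integrating the last inequality in (12) gives $0\le\|\gamma(t)\|^2\le\|\gamma(0)\|^2-2g_ct$ for every $t<T$.

(b) Take the first Lyapunov function of [1],

$$
V_1=\frac{k_B}2\sum_i\ln\frac1{1-\varepsilon_i^2}+\frac{K_q}2\|q_{ev}\|^2+\frac12\|\omega_v\|^2.
$$

While all $|\varepsilon_i|<1$, its first two terms have total derivative $P_\varepsilon^{\mathrm T}(\omega_v+z)-\ell$. By (5) and (6),

$$
\dot V_1=-c\|\omega_v\|^2+P_\varepsilon^{\mathrm T}z+K_\xi\omega_v^{\mathrm T}\xi.
$$

Using (12) and completing two squares, we obtain

$$
\frac d{dt}\Big(V_1+\frac12\|\gamma\|^2\Big)\le\frac1{4G_P}+\frac{K_\xi^2\|\xi(0)\|^2}{4c}.
$$

Since $T$ is finite, $V_1$ is bounded. Thus $\omega_v$ is bounded, and each $|\varepsilon_i|$ stays away from $1$ on all of $[0,T)$.

Finally, $\dot\omega_s=\dot\omega_e-a$, so (2) gives

$$
J_0\dot\omega_s=\Delta Ja-\omega_s^\times J\omega_s+\tau+d.
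$$

The gyroscopic term is orthogonal to $\omega_s$, and $\|a\|$ grows at most linearly in $\|\omega_s\|$. If $\Theta$ is bounded, it follows that $\frac d{dt}(\omega_s^{\mathrm T}J_0\omega_s)\le C(1+\omega_s^{\mathrm T}J_0\omega_s)$ for some constant $C$. Grönwall's inequality bounds $\omega_s$, and hence $\omega_e$, on $[0,T)$.

(c) Take $J_0=\Delta J=I$, $\omega_d=0$ and the constant lumped disturbance $d=(D,0,0)^{\mathrm T}$. In (1), this corresponds to the bounded external torque $d_e=2d+\tau$. All inertia matrices are positive definite and $\Theta$ is constant, so every assumption of [1] holds.

Here $\Omega_e=0$ and $W\Theta=d$. Equation (2) gives

$$
\dot\omega_{s1}=D+\tau_1\ge D-U_{\max}>0,
$$

so $\omega_{s1}(t)\to\infty$ from every initial state. Prescribing the constant external torque $d_e=(D,0,0)^{\mathrm T}$ in (1) instead gives the same divergence, since then $2\dot\omega_{s1}\ge D-U_{\max}$. ∎

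## REFERENCES

[1] J. Lei, T. Meng, Y. Zhu, K. Wang, and W. Wang, "Adaptive compatible performance control for spacecraft attitude control under motion constraints with guaranteed accuracy," arXiv:2305.19627, 2023.

[2] B. Wie and J. Lu, "Feedback control logic for spacecraft eigenaxis rotations under slew rate and control constraints," *J. Guid. Control Dyn.*, vol. 18, no. 6, 1995.

[3] J. D. Bošković, S.-M. Li, and R. K. Mehra, "Robust tracking control design for spacecraft under control input saturation," *J. Guid. Control Dyn.*, vol. 27, no. 4, 2004.

[4] M. Chen, S. S. Ge, and B. Ren, "Adaptive tracking control of uncertain MIMO nonlinear systems with input constraints," *Automatica*, vol. 47, no. 3, 2011.

[5] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, no. 9, 2008.

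[6] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, 2010.

[7] R. Das and P. Jagtap, "Prescribed performance control of unknown Euler–Lagrange systems under input constraints," arXiv:2507.01426, 2025.

[8] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[9] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, 2024; arXiv:2202.05494.

[10] J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[11] J.-B. Pomet and L. Praly, "Adaptive nonlinear regulation: Estimation from the Lyapunov equation," *IEEE Trans. Autom. Control*, vol. 37, no. 6, 1992.

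[12] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," *IEEE Trans. Autom. Control*, vol. 67, no. 10, 2022.

[13] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Autom. Control*, vol. 36, no. 10, 1991.

[14] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, no. 11, 2011.

[15] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, no. 1, 2000.
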